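# Federated Deep Generalized Canonical Correlation Analysis Costs as Many Bits as Sharing the Raw Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated generalized canonical correlation analysis (GCCA), agents holding different views of the same entities learn a common representation by exchanging embeddings in place of raw features. For neural encoders, communication-efficient algorithms are only known to reach critical points. This work determines what global optimality costs. With ReLU encoders of $p$ weights on $N$ binary features, $J$ entities and $B$ bits, the minimax excess MAX-VAR cost is $\sqrt{p/\min\{J,B/N\}}$, up to a logarithmic factor. Uploading raw records is therefore essentially optimal. The lower bound covers all interactive randomized protocols, with any number of entities, unlimited computation and arbitrary output encoders. It also bounds the information that the messages must reveal about the data. It persists when the views share a component exactly and a centralized learner finds it in polynomial time. The same effect occurs for Gaussian views and a single nonlinear neuron, whereas a linear shared component is cheaper by a factor of about $N$.

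## I. Introduction

*Generalized canonical correlation analysis* (GCCA) maps several views of an entity to nearly the same low-dimensional vector [2]. In *deep GCCA* these maps are neural networks [3]. When the views belong to different agents, one hopes to train the networks from short messages, so that raw features are neither transmitted nor exposed.

Shrestha and Fu [1] proposed such a method, `CuteMaxVar`, which exchanges a few bits per entity and embedding coordinate in each iteration. For linear encoders they proved geometric convergence to a neighborhood of the global optimum. For deep encoders they proved convergence to critical points.

**Global Optimality Challenge.** A critical point need not carry any shared information. Can some federated algorithm match centralized deep GCCA with much less communication than pooling the data? A negative answer has to cover every protocol. In particular, agents may interact for many rounds, search exhaustively over their own networks, and select unusually informative entities from a huge dataset.

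**Contributions.** This work gives a negative answer and a matching upper bound.

- **The Limit of Deep GCCA.** In the worst case, excess cost $\varepsilon$ requires $\Omega(Np/\varepsilon^2)$ bits, however many entities are available. This is the size of the raw data that a centralized learner needs, and it is tight up to a logarithm (Theorem 2). With $o(Np)$ bits, even a perfectly shared component is missed (Theorem 3).
- **A General Lower Bound.** These results follow from one inequality for general encoder families (Theorem 1). It charges a protocol only for the information it reveals, so it is also a limit on privacy.
- **Gaussian Views.** One periodic neuron of frequency $\sqrt{2\log N}$ already forces order $N$ bits per statistically necessary entity. At the centralized sample size, so does every bounded activation without a linear part (Theorem 4).

**Related Work.** Hadar, Liu, Polyanskiy and Shayevitz [4] settled the interactive estimation of one correlation, and their data processing inequality is our main external tool. Bounds for split features are also known for covariance estimation [5], [6] and linear regression [7]. These concern linear statistics. Dudeja and Hsu [8] treat higher-order CCA when the entities are split. Quadratic bounds for intersecting subspaces over finite fields [9], [10] are the closest analogue of our noiseless case with $p\asymp N$. They concern exact problems on inputs of fixed size.

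Products such as $Np$ appear in memory lower bounds for streaming learners [11]–[13], with an additional factor $1/\varepsilon$ under noise [14]. We borrow from that literature the use of extractors, low-degree polynomials and stopping rules. Its bounds do not apply here, because each agent stores its entire view. Our moment argument follows Raz [15], and our estimate for multilinear forms is of the kind proved in [16], [17]. Periodic neurons are known to be computationally hard [19]. To the best of our knowledge, no communication lower bound for deep GCCA was available.

**Notation.** $\mathsf I$ and $\mathsf D$ denote mutual information and relative entropy, in nats. For $\Omega\subseteq\{\pm1\}^J$, $|\Omega|$ is its uniform probability. The variable $\xi$ is standard normal. Positive constants $c,C$ may change between lines and depend only on quantities declared fixed.

## II. Background

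### A. Deep GCCA under the MAX-VAR Criterion

An entity has views $(x^{(1)},\dots,x^{(I)})$ with unknown law $P$. Agent $i$ holds $X_i$, the $i$th view of $J$ independent entities. For encoders $f=(f_1,\dots,f_I)$ with values in $\mathbb R^K$, the MAX-VAR cost is

$$
\mathcal C_P(f)=\inf_g\ \frac12\sum_{i=1}^I\mathbb E\|f_i(x^{(i)})-g\|^2 ,
$$

where $g$ ranges over random vectors with mean zero and identity covariance. This is the population form of the criterion in [1], so memorizing the training set earns no credit. Minimizing over $g$ gives

$$
\mathcal C_P(f)=\frac12\sum_i\mathbb E\|f_i\|^2+\frac{IK}2-\operatorname{Tr}\Big[\operatorname{Cov}\Big(\sum_i f_i\Big)^{1/2}\Big]. \tag{1}
$$

Let $\mathcal F_p$ be the ReLU networks with at most $L$ hidden layers, at most $p$ nonzero weights and biases, and outputs clipped to $[-1,1]$. Throughout, $I\ge2$, $K\ge1$ and $L\ge3$ are fixed.

### B. Federated Protocols

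The agents and a server without data send finitely many bits. Each speaker is determined by the earlier bits. Public and private coins are allowed. Everyone hears every message, which can only help the protocol. The transcript $\Pi$ includes the public coins.

At the end, agent $i$ outputs any square-integrable encoder $\hat f_i$, computed from $X_i$, its coins and $\Pi$. For views in $\{0,1\}^N$, define

$$
\mathcal E(J,B)=\inf_{\text{protocols of at most }B\text{ bits}}\ \sup_P\Big\{\mathbb E\,\mathcal C_P(\hat f)-\inf_{f\in\mathcal F_p^I}\mathcal C_P(f)\Big\}.
$$

A protocol *leaks at most $B$* if $\mathsf I(\Pi;X_1,\dots,X_I)\le B$ for every $P$ under consideration. A protocol of at most $B$ bits leaks at most $B$.

## III. Proposed Approach

### A. A Planted Shared Component

Let $\nu$ be a law on features. Let $h_u$ be functions with values in $[-1,1]$ and mean zero under $\nu$, and let $\mu$ be a prior on $u$. Draw $u,v$ independently from $\mu$. For $0<\rho\le1$, give the first two views the law

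$$
P_{u,v}(dx,dy)=\big(1+\rho\,h_u(x)h_v(y)\big)\,\nu(dx)\,\nu(dy). \tag{2}
$$

The other views are independent with law $\nu$. We measure the alignment of a scalar function $f$ with the planted component by

$$
r(f,u)=\langle f,h_u\rangle^2/\|f\|^2\in[0,1],
$$

computed in $L^2(\nu)$, with $r(0,u)=0$. Put $c_0=K(I-1)/2$, the best cost for independent views.

**Fact 1.** *Under (2), all encoders satisfy $\mathcal C_P(f)\ge c_0-C\rho\big(\sum_{k=1}^K r(f_{1k},u)\big)^{1/2}$, where $f_{1k}$ is the $k$th coordinate of $f_1$.*

The model has a useful second description. Draw uniform signs $s,t$ with $\mathbb E[st]=\rho$. Then draw $x\sim(1+sh_u)\nu$ and $y\sim(1+th_v)\nu$ independently. All dependence between the views passes through the hidden signs, to which the following result applies.

**Fact 2** (Hadar et al. [4]). *Let $S,T\in\{\pm1\}^J$ consist of independent pairs of uniform signs with correlation $\rho$. Run any interactive protocol with private coins on $(S,T)$. Let $P$ be the resulting law, and let $P^0$ be the law when $S,T$ are independent. Then*

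$$
\max\{\mathsf D(P_{\Pi,S}\|P^0_{\Pi,S}),\ \mathsf D(P_{\Pi,T}\|P^0_{\Pi,T})\}\le\rho^2\,\mathsf I(\Pi;S,T).
$$

### B. Extracting Families

An agent that does not know $u$ cannot aim its messages at the hidden signs. We formalize this as follows. Given $X=(x_1,\dots,x_J)$ and $u$, let $S$ have independent sign entries with means $h_u(x_j)$. If $X$ has density $F$ relative to $\nu^J$, let $F^u$ be the density of $S$ relative to the uniform law.

**Definition 1** (Extracting Family). *The family is $(m,\kappa,w,\delta)$-extracting at sample size $J$ if the following hold.*

*(E1) For every $f\in L^2(\nu)$, $\ \mu\{u:r(f,u)>\delta\}\le e^{-\kappa}$.*

*(E2) There is a set $\mathcal T$ with $\nu^J(\mathcal T)\ge1-e^{-\kappa}$ such that, for every $\beta\ge0$ and every density $F\le e^\beta$,*

$$
\Pr\big[X\in\mathcal T,\ F^u(S)>e^{w+\beta/m}\big]\le2e^{-\kappa},
$$

*where $X\sim F$ and $u\sim\mu$ are independent.*

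Thus $\kappa$ is the information needed to learn a useful encoder, and $m$ is the price of revealing one nat about the signs.

**Lemma 1** (Three Families).

*(a) Fix $d\ge2$. Let $M\ge1$, and let $\Delta$ be an even integer above a constant. Let $x$ be uniform, consisting of a bit $x_0$ and vectors $x^{k,1},\dots,x^{k,d}\in\mathbb F_2^\Delta$ for $k\le M$. Let $u$ consist of $M$ independent uniform $d$-linear forms $u^{(k)}$, and put*

$$
h_u(x)=(-1)^{x_0+\sum_k u^{(k)}(x^{k,1},\dots,x^{k,d})}.
$$

*For every $J$, this family is extracting with $m\asymp M\Delta$, $\ \kappa\asymp M\Delta^d$, $\ w=4$ and $\delta\le C/m$.*

*In (b) and (c), $N\ge C$, $\nu$ is standard Gaussian on $\mathbb R^N$, $\mu$ is uniform on the unit sphere, and $h_u(x)=h(u^\top x)$.*

*(b) If $h(z)=\sin(\omega z)$, then for every $J$ the family is extracting with $m\asymp\min\{N,e^{\omega^2/2}\}$, $\ \kappa\asymp N$, $\ w=8\kappa$ and $\delta\le C/m$.*

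*(c) If $\mathbb E h(\xi)=\mathbb E[\xi h(\xi)]=0$ and $C/N\le q\le1/2$, then the family is extracting with $m\asymp\kappa\asymp qN$, $\ w\le C(Jq^2+qN)$ and $\delta\le C(1/m+q^2)$.*

The proof of Lemma 1 is in Appendix B.

### C. Two Reference Protocols

The first protocol uploads raw records and minimizes the empirical cost.

**Fact 3** (Raw Upload). *If $n=\min\{J,B/N\}\ge p\ge N\ge C$, then $\mathcal E(J,B)\le C\sqrt{p\log n/n}$.*

The second alternates linear regressions on quantized embeddings, in the spirit of [1].

**Fact 4** (Linear Exchange). *In the Gaussian setting, suppose $h_1=\mathbb E[\xi h(\xi)]\ne0$, and let $0<\epsilon<1/2$. There is a protocol using $O\big(N\log N/(\epsilon\rho^2h_1^4)\big)$ entities and expected bits that, with probability at least $0.9$, finds unit vectors with $(\hat u^\top u)^2\ge1-\epsilon$ and $(\hat v^\top v)^2\ge1-\epsilon$.*

Facts 1, 3 and 4 are proved in Appendix D.

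## IV. Communication Analysis

### A. A General Lower Bound

**Theorem 1** (Information Needed for Alignment). *Consider model (2) with an $(m,\kappa,w,\delta)$-extracting family. If a protocol leaks at most $B$, then any scalar function $f$ output by agent 1 satisfies*

$$
\mathbb E\,r(f,u)\le\delta+C\left(\rho\sqrt{\frac{B}{m\kappa}}+\frac{\rho^2w+1}{\kappa}+\frac1m\right),
$$

*where $C$ is an absolute constant.*

The proof is in Appendix A. The obstacle is feedback: an agent that has learned something about $u$ can send better messages, which teach the other agent about $v$. We therefore silence an agent once it has revealed about $B/m$ nats on its hidden signs. Fact 2 keeps the modified protocol within relative entropy about $\rho^2B/m$ of a run on independent views. On independent views, silencing has probability $O(e^{-\kappa})$. So it is also rare on the true data, unless $\rho^2B/m$ is comparable to $\kappa$.

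### B. The Limit of the Deep Case

Fix $a>1$. In this subsection, $N\ge C$ and $CN\le p\le N^a$.

**Theorem 2** (Raw Upload Is Optimal). *Let $n=\min\{J,B/N\}\ge p$. Then*

$$
c\sqrt{\frac pn}\ \le\ \mathcal E(J,B)\ \le\ C\sqrt{\frac{p\log n}{n}} .
$$

*The lower bound also holds for protocols of any length that leak at most $B$.*

For $n<p$, the excess cost is of constant order by monotonicity.

When $J\ge Cp\log p$, matching the centralized guarantee requires $\Omega(JN/\log J)$ bits, while the entire dataset has $IJN$ bits. An algorithm that exchanges a constant number of bits per entity in each iteration, such as `CuteMaxVar`, needs $\Omega(N/\log J)$ iterations to do so. No compressor or error feedback rule avoids this.

The obstruction does not come from noise or from computational hardness.

**Theorem 3** (Exactly Shared Component). *Let $I=2$ and $K=1$. There is a prior on distributions $P$ with the following properties.*

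1. *Encoders in $\mathcal F_p$ attain cost $0$.*
2. *A centralized polynomial-time algorithm attains cost at most $\varepsilon$ from $O(p/\varepsilon)$ entities, with probability at least $1-e^{-p}$.*
3. *For every $J$, every protocol that leaks at most $B$ has expected cost at least*

$$
\frac12-C\Big(\frac{B}{Np}\Big)^{1/4}-\frac{C}{\sqrt N}.
$$

Here cost $1/2$ is attainable without any communication.

The lower bound extends to supervised learning with split features. Give each entity a public uniform label $z\in\{\pm1\}$, and replace $\rho$ by $z\rho$ in (2). Known sign flips do not affect Fact 2, so the proof of Theorem 1 applies conditionally on the labels. A classifier $f_1(x)f_2(y)$ with sign-valued factors has accuracy $\frac12+\frac\rho2\langle f_1,h_u\rangle\langle f_2,h_v\rangle$. Learning one to excess error $\varepsilon\le c$ therefore also needs $\Omega(Np/\varepsilon^2)$ bits.

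### C. Gaussian Views and a Single Neuron

**Theorem 4** (The Price of Nonlinearity). *For every $\tau>0$ there is $c>0$ with the following property. In the Gaussian setting with $\rho\le c$, suppose that a protocol leaks at most $B$ and attains $\mathbb E\,r(f,u)\ge\tau$.*

*(a) If $h(z)=\sin(\omega z)$ and $\omega,N\ge1/c$, then for every $J$,*

$$
B\ge c\,\frac N{\rho^2}\min\{N,e^{\omega^2/2}\}.
$$

*(b) If $\mathbb E[\xi h(\xi)]=0$ and $J=AN/\rho^2$ with $1\le A\le cN$, then $B\ge c\,JN/A^3$.*

Theorems 2–4 are proved in Appendix C.

Part (b) includes every even activation, such as a clipped and centered absolute value. For fixed $h\neq0$, a centralized learner succeeds with constant $A$. It maximizes $\sum_jh(u'^\top x_j)h(v'^\top y_j)$ over a net of size $e^{O(N)}$, and Hoeffding's inequality applies. A federated learner with the same data needs $\Omega(JN)$ bits. If $h$ has a linear part, Fact 4 needs only $O(N\log N/\rho^2)$ bits.

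The exponential in part (a) is also real. For the sine, $h_1=\omega e^{-\omega^2/2}$. Fact 4 with $\epsilon\asymp\omega^{-2}$ then gives constant alignment from $O(e^{2\omega^2}N\log N/\rho^2)$ bits.

## V. Conclusion

Up to a logarithm, a bit of communication in deep GCCA is worth $1/N$ of an entity, which is what raw upload achieves. The same holds for a nat of leaked information. A global guarantee for a communication-efficient deep algorithm must therefore use structure in the data, such as a linear part of the shared component.

Three questions remain. Theorem 2 leaves a factor $\sqrt{\log n}$. It does not track the dependence on $I$ and $K$. For a fixed activation without a linear part, Theorem 4(b) weakens as $J$ grows, and we do not know whether order $N^2/\rho^2$ bits remain necessary.

## Appendix A: Proof of Theorem 1

Call agent 1 Alice. Bob simulates the server and the other agents, sampling views $3,\dots,I$ privately. Write $X,Y$ for the first two views, $\theta=(u,v)$, and $\mathcal I=\mathsf I(\Pi;X,Y\mid\theta)\le B$. We prove the bound with $\mathcal I$ in place of $B$. It is concave in $\mathcal I$, so we may fix the public coins. We may also assume $\kappa\ge6$ and $m\ge1$.

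Let $\mathcal G=\{u':r(f,u')>\delta\}$. By (E1), $\mu(\mathcal G)\le e^{-\kappa}$. Moreover,

$$
\mathbb E\,r(f,u)\le\delta+\Pr[u\in\mathcal G].
$$

Given $(X,\Pi)$, Alice's coins are independent of $(Y,\theta)$. Thus $\mathcal G$ is drawn from a fixed kernel given $(X,\Pi)$.

### A. Capping a Protocol

We may assume that the protocol has fixed length and that each bit has both probabilities in $[1/3,2/3]$, given the speaker's input and the past. To arrange this, send $R$ copies of each bit, flip each independently with probability $1/3$, and continue with the majority. The event that some majority is wrong depends only on the flips, and its probability tends to zero as $R\to\infty$. Off this event, the new transcript is a function of the old one and the flips. On it, given the flips, the new transcript has entropy at most the original length. So $\mathcal I$ increases by $o(1)$, and the output law changes by $o(1)$.

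Let $P^0(z\mid\pi)$ be the law of the next bit after a partial transcript $\pi$ when the inputs are independent with their given marginals. Define Alice's *factor*

$$
F_\pi(X)=\prod_{\text{Alice's bits in }\pi}\frac{P(z\mid X,\text{past})}{P^0(z\mid\text{past})},
$$

and define Bob's factor $G_\pi(Y)$ likewise. Then $P(\pi\mid X,Y)=P^0(\pi)F_\pi(X)G_\pi(Y)$. Let $\Pi_t$ denote the first $t$ bits. Three properties follow directly.

- **(P1)** Against any strategy of Bob whose input is independent of $X$, the conditional density of $X$ given $\Pi_t=\pi$ is $F_\pi$.
- **(P2)** Given both inputs, and against any strategy of Bob, $1/F_{\Pi_t}(X)$ is a martingale of mean one. Hence $\log F_{\Pi_t}(X)$ is a submartingale.
- **(P3)** One bit multiplies a factor by at most $2$.

To *cap* a protocol at level $\beta$, let each party draw all its later bits from $P^0$ once its factor exceeds $e^\beta$. We then say that its cap *fires*. The capped and original runs can be coupled to agree unless a cap fires. By (P3), the capped transcript has conditional law

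$$
P^0(\pi)\,\hat F_\pi(X)\,\hat G_\pi(Y),\qquad \hat F_\pi,\hat G_\pi\le2e^\beta, \tag{3}
$$

where $\hat F,\hat G$ are the stopped factors.

### B. The First Cap

For fixed $\theta$, any protocol on $(X,Y)$ induces a protocol on the hidden signs $(S,T)$: Alice privately samples $X$ given $S$, and Bob samples $Y$ given $T$. Fact 2 and data processing give

$$
\mathbb E\log\big[F_\Pi(X)G_\Pi(Y)\big]=\mathcal I+\mathbb E_\theta\,\mathsf D(P_{\Pi\mid\theta}\|P^0_\Pi)\le2\mathcal I.
$$

Stop $\log F_{\Pi_t}(X)$ when it first exceeds $\beta$. By (P2), the stopped value has mean at most $\mathbb E\log F_\Pi(X)$, and its negative part has mean at most one. The same holds for Bob. Capping at level $\beta$ therefore gives

$$
\Pr[\text{a first cap fires}]\le(2\mathcal I+2)/\beta. \tag{4}
$$

The once-capped protocol does not depend on $\theta$. Alice's factor in this protocol is

$$
H_\pi=\hat F_\pi/Z_\pi,\qquad Z_\pi=\int\hat F_\pi\,d\nu^J .
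$$

### C. The Second Cap

For each $\theta$, view the once-capped protocol as a protocol on $(S,T)$. Its bit probabilities still lie in $[1/3,2/3]$, and Alice's factor is $H^u_\pi(S)$. The set $\mathcal G$ is generated from $(u,S,\Pi)$ by first sampling $X$ from its conditional law. This kernel depends neither on $\rho$ nor on Bob's strategy.

Cap this protocol at level

$$
\lambda=w+(\beta+\kappa+1)/m+1,
$$

and keep the same kernel for $\mathcal G$. Let $Q$ be the resulting law, including $\theta$. Let $Q^0$ be its counterpart for independent $S,T$.

By (3), for each $\theta$ the conditional law of the transcript is at most $4e^{2\lambda}$ times a fixed law. Hence $\mathsf I(\Pi;S,T\mid\theta)\le2\lambda+2$. Fact 2 yields

$$
\mathsf D(Q_{\theta,\Pi,S,\mathcal G}\|Q^0_{\theta,\Pi,S,\mathcal G})\le\rho^2(2\lambda+2), \tag{5}
$$

and the same bound for $(\theta,\Pi,T)$.

Let $\mathcal A$ be the event that Alice's second cap fires or $u\in\mathcal G$. Let $\mathcal B$ be the event that Bob's second cap fires. The two couplings and (4) give

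$$
\Pr[u\in\mathcal G]\le(2\mathcal I+2)/\beta+Q(\mathcal A)+Q(\mathcal B). \tag{6}
$$

### D. Independent Views

Consider an auxiliary run with independent inputs. Alice follows the once-capped strategy, and Bob follows the twice-capped strategy. This run agrees with $Q^0$ until $H^u_{\Pi_t}(S)$ exceeds $e^\lambda$.

Bob's strategy depends on $v$ but not on $u$. So $(X,\Pi,\mathcal G)$ is independent of $u$ in the auxiliary run, and $\Pr[u\in\mathcal G]\le e^{-\kappa}$ there.

The transcript has law $Z_\pi R(\pi)$, where $R$ is its law when Alice draws every bit from the original $P^0$. Hence $\Pr[Z_\Pi<e^{-\kappa}]\le e^{-\kappa}$. For all other transcripts, $H_\pi\le e^{\beta+\kappa+1}$.

By (P1), we can apply (E2) conditionally on each such transcript. Since also $\Pr[X\notin\mathcal T]\le e^{-\kappa}$,

$$
\Pr\big[H^u_\Pi(S)>e^\lambda/2\big]\le4e^{-\kappa}.
$$

Now apply (P2) to the protocol on signs. Once $H^u_{\Pi_t}(S)$ exceeds $e^\lambda$, Markov's inequality shows that its final value exceeds $e^\lambda/2$ with conditional probability at least $1/2$. So the factor ever exceeds $e^\lambda$ with probability at most $8e^{-\kappa}$. By this and the symmetric argument for Bob,

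$$
Q^0(\mathcal A)\le9e^{-\kappa},\qquad Q^0(\mathcal B)\le8e^{-\kappa}.
$$

### E. Putting Together

Data processing gives $Q(\mathcal A)\log(1/Q^0(\mathcal A))\le\mathsf D+\log2$, where $\mathsf D$ is the divergence in (5). The same holds for $\mathcal B$. Therefore (6) becomes

$$
\Pr[u\in\mathcal G]\le\frac{2\mathcal I+2}{\beta}+2\cdot\frac{\rho^2(2\lambda+2)+1}{\kappa-3}.
$$

Choose $\beta=\sqrt{m\kappa(\mathcal I+1)}/\rho$ and use $(m\kappa)^{-1/2}\le1/m+1/\kappa$. This proves the theorem. ∎

## Appendix B: Proof of Lemma 1

### A. A Moment Inequality

In each case we define *good* tuples $(u_1,\dots,u_k)$ for $k\le\ell$. The empty tuple is good. Each good tuple with $k<\ell$ remains good after appending a draw from $\mu$, except with probability $e^{-\kappa}$.

Suppose that every good $\ell$-tuple satisfies

$$
\Big\|\sum_i\tau_ih_{u_i}\Big\|^2\le\delta\ell\,\|\tau\|^2\qquad\text{for all }\tau\in\mathbb R^\ell. \tag{7}
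$$

By duality, $\sum_ir(f,u_i)\le\delta\ell$ for every $f$. Any set of measure above $e^{-\kappa}$ contains a good $\ell$-tuple, so (E1) follows.

For (E2), put $\Omega_u=\{F^u>e^{w+\beta/m}\}$, and let $\alpha$ be the probability to be bounded. Note that $|\Omega_u|\le e^{-w-\beta/m}$. Define

$$
\phi(X,u)=\mathbf 1_{\mathcal T}(X)\Pr[S\in\Omega_u\mid X,u]\in[0,1].
$$

For fixed $X$, integrating $u_\ell,\dots,u_1$ in turn gives

$$
\mathbb E\Big[\mathbf 1_{\rm good}\prod_{i\le\ell}\phi(X,u_i)\Big]\ge\big(\mathbb E_u\phi(X,u)-e^{-\kappa}\big)_+^\ell .
$$

Average over $X\sim F$, and use Jensen's inequality and $F\le e^\beta$. This yields

$$
(\alpha-e^{-\kappa})_+^\ell\le e^\beta\,\mathbb E\Big[\mathbf 1_{\rm good}\Pr_{X\sim\nu^J}\big(X\in\mathcal T,\ S^i\in\Omega_{u_i}\text{ for all }i\big)\Big]. \tag{8}
$$

Here $S^i$ is the sign vector for $u_i$, and the $S^i$ are independent given $X$. We write $s^1,\dots,s^\ell$ for the signs of one entity.

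### B. Proof of Part (a)

*Step 1: random tensors avoid small subspaces.* Let $z_1,\dots,z_k$ be independent and uniform in $\mathbb F_2^\Delta$. We claim that every subspace $W$ of dimension at most $(\Delta/2)^k$ satisfies

$$
\Pr[z_1\otimes\dots\otimes z_k\in W]\le k\,2^{-\Delta/2}. \tag{9}
$$

The case $k=1$ is clear. For $k>1$, let $W_z=\{\zeta:z\otimes\zeta\in W\}$, and call $z$ heavy if $\dim W_z>(\Delta/2)^{k-1}$. Linearly independent vectors $z$ give independent subspaces $z\otimes W_z$ of $W$. So the heavy vectors span dimension less than $\Delta/2$, and $z_1$ is heavy with probability at most $2^{-\Delta/2}$. Otherwise, apply induction to $W_{z_1}$.

*Step 2: random forms have small bias.* The bias of a form $U$ is $\mathbb E(-1)^U$. View a $d$-linear form as a $\Delta\times\Delta^{d-1}$ matrix. Its bias equals $\Pr[U\zeta=0]$, where $\zeta=z_1\otimes\dots\otimes z_{d-1}$.

Take $k_0=(\Delta/2)^{d-1}$ independent copies of $\zeta$. By (9), they are linearly independent and all lie in $\ker U$ with probability at least

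$$
\big(\operatorname{bias}(U)-(d-1)2^{-\Delta/2}\big)_+^{k_0}.
$$

Averaged over uniform $U$, this probability is at most $2^{-\Delta k_0}$. By Markov's inequality,

$$
\Pr\big[\operatorname{bias}(U)>d\,2^{-\Delta/2}\big]\le2^{-(\Delta/2)^d}.
$$

Put $D=M\Delta$. Biases multiply across the $M$ blocks, and $d2^{-\Delta/2}\le2^{-\Delta/4}$. Hence $\sum_ku^{(k)}$ has bias at most $2^{-D/8}$ unless half the blocks fail. That event has probability at most $2^{M-M(\Delta/2)^d/2}$.

*Step 3: good tuples.* Let $\ell=\lfloor D/16\rfloor$. Call a tuple good if each of its nonempty subset sums has bias at most $2^{-D/8}$. Appending a draw creates at most $2^\ell$ new sums, each uniformly distributed. By Step 2 and a union bound, we may take $\kappa=M(\Delta/2)^d/4$.

For a good tuple, a product of an odd number of the $s^i$ has mean zero, because of $x_0$. Every other nonempty product has mean in $[0,2^{-D/8}]$. In particular, (7) holds with $\delta=2/\ell$. With $\eta=2^{-D/16}$, expanding the product gives

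$$
\mathbb E\prod_i(1+\tau_is^i)\le1+\eta\|\tau\|^2/2\qquad\text{for }\tau\in[-1,1]^\ell. \tag{10}
$$

*Step 4: a product inequality.* Put $\gamma=1-2\eta$. Since $\Delta$ is large and $\kappa\le D^d$, we have $\gamma\ge1/2$ and $2\eta\kappa\le1$.

For $|b|\le1$ and $s=\pm1$, write $(1+bs)^\gamma=a_b(1+\tau s)$. Then $|\tau|\le|b|$, and the binomial series gives

$$
a_b\le1-\gamma(1-\gamma)b^2/2\le e^{-\eta b^2/2}.
$$

Together with (10), this proves

$$
\mathbb E\prod_i\psi_i(s^i)^\gamma\le\prod_i(\mathbb E\psi_i)^\gamma
$$

for all nonnegative functions $\psi_i$ on $\{\pm1\}$. Integrating one entity at a time extends the inequality to functions on $\{\pm1\}^J$. Thus the inner probability in (8) is at most $\prod_i|\Omega_{u_i}|^\gamma$, for every $J$.

Let $\mathcal T$ be the whole space. By the definition of $\Omega_u$, we have $\mathbb E_u|\Omega_u|\le e^{-w-\beta/m}\alpha$. With $m=\gamma\ell$ and $w=4$, (8) and Jensen's inequality give

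$$
\alpha-e^{-\kappa}\le e^{-4\gamma}\alpha^\gamma.
$$

If $\alpha>2e^{-\kappa}$, this implies $e^{4\gamma}<2\alpha^{-2\eta}<2e$, contradicting $\gamma\ge1/2$. This proves (E2).

### C. Proof of Parts (b) and (c)

Let $\bar u_i$ be the projection of $u_i$ onto the span of its predecessors. Call a tuple good if every $\|\bar u_i\|^2\le q$. By concentration on the sphere, we may take $\kappa=cqN$ and any $\ell\le cqN$.

Condition on $(Xu_k,S^k)_{k<i}$. The vector $X(u_i-\bar u_i)$ remains Gaussian with independent entries. So the entries of $S^i$ are conditionally independent, with means

$$
b_{ij}=\Psi(\bar u_i^\top x_j,\|\bar u_i\|^2),\qquad \Psi(z,q')=\mathbb E\,h\big(z+\sqrt{1-q'}\,\xi\big).
$$

Suppose these means have $L^2$ norm at most $\sigma$. Splitting $\sum_i\tau_ih_{u_i}$ into martingale differences and conditional means proves (7) with $\delta=(\ell^{-1/2}+\sigma)^2$.

*Part (b).* Take $q=1/2$ and $\ell=\lfloor\min\{cN,e^{\omega^2/2}\}\rfloor$. Then $|b_{ij}|\le e^{-\omega^2/4}\le\ell^{-1/2}$, so $\delta=4/\ell$ is admissible.

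The sum $\sum_i\tau_is^i$ is a martingale with increment ranges $2|\tau_i|$, plus a centered variable bounded by $\|\tau\|$. Hoeffding's lemma and Cauchy–Schwarz give $\mathbb E e^{\tau^\top s}\le e^{2\|\tau\|^2}$.

We now use the duality between exponential moments and entropy subadditivity; compare [18]. Let $P$ be the law of $s$, and let $Q$ be any other law, with marginals $Q_i$. The variational formula for relative entropy gives

$$
\sum_i\mathsf D(Q_i\|\mathrm{Unif})\le\|\mathbb E_Qs\|^2\le8\,\mathsf D(Q\|P).
$$

The inequality between the outer terms extends to $J$ entities. Indeed, apply it conditionally on all signs of earlier entities, then use the chain rule and convexity.

Take $Q$ to be the law of $(S^i)_i$ conditioned on the event in (8), with $\mathcal T$ the whole space. Each marginal has divergence at least $\log(1/|\Omega_{u_i}|)$. So that event has probability at most $\prod_i|\Omega_{u_i}|^{1/8}$. With $m=\ell/8$ and $w=8\kappa$, (8) gives $\alpha\le2e^{-\kappa}$.

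*Part (c).* Take $\ell=\lfloor cqN\rfloor$. For $q'\le1/2$, Gaussian smoothing bounds $\partial_z^2\Psi$ and $\partial_{q'}\Psi$ by absolute constants. Also $\Psi(0,0)=\partial_z\Psi(0,0)=0$. Hence

$$
|\Psi(z,q')|\le\min\{1,C(z^2+q')\},
$$

and we may take $\sigma=Cq$.

Let $\mathcal T$ be the event that, for every $k$, every $k$-row submatrix of $X$ has squared spectral norm at most $C(N+k\log(eJ/k))$. The Gaussian norm tail and a union bound give $\nu^J(\mathcal T)\ge1-e^{-N}$.

On $\mathcal T$, the $k$th largest value of $(\bar u_i^\top x_j)^2$ is at most $Cq(N/k+\log(eJ/k))$. Consequently,

$$
\sum_jb_{ij}^2\le C\sum_{k=1}^J\Big[q^2\log^2\frac{eJ}k+\min\Big\{1,\frac{q^2N^2}{k^2}\Big\}\Big]\le C(Jq^2+qN)=:V .
$$

The event $\sum_jb_{ij}^2\le V$ is determined by $(Xu_k)_{k<i}$. On it, Cauchy–Schwarz bounds the conditional probability of $S^i\in\Omega_{u_i}$ by

$$
\Big(|\Omega_{u_i}|\prod_j(1+b_{ij}^2)\Big)^{1/2}\le\big(e^V|\Omega_{u_i}|\big)^{1/2}.
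$$

Multiply these bounds over $i$. With $m=\ell/2$ and $w=V+2\kappa$, (8) gives $\alpha\le2e^{-\kappa}$. ∎

## Appendix C: Proofs of Theorems 2–4

### A. The Planted Network

Let $d=\lceil a\rceil+1$. For a large constant $C_1$, let $\Delta$ be the largest even integer with $\Delta^{d-1}\le p/(C_1N)$. Put $M=\lfloor N/(2d\Delta)\rfloor$. The assumed range of $p$ makes $\Delta$ large enough for Lemma 1(a), and also $\Delta=o(N)$. Hence $M\Delta\asymp N$ and $M\Delta^d\asymp p$.

The family uses at most $N/2+1$ features. Let the remaining features be independent uniform bits, which does not affect the proof of Lemma 1(a). Theorem 1 gives

$$
\mathbb E\,r(f,u)\le C\Big(\rho\sqrt{B/(Np)}+1/N\Big). \tag{11}
$$

A network with three hidden layers computes $h_u$:

1. The first layer passes $x_0$ and computes each monomial as $\operatorname{ReLU}(z_1+\dots+z_d-d+1)$.
2. The second layer has one unit, which computes the exponent as an integer $k\le M\Delta^d+1$.
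3. The third layer has units $\operatorname{ReLU}(k-j)$ for $0\le j\le M\Delta^d$. An affine combination of them equals $(-1)^k$.

This uses $O(M\Delta^d)$ nonzero parameters, which is at most $p/2$ for large $C_1$.

Let the first coordinates of $f_1$ and $f_2$ be $h_u$ and $h_v$, each multiplied by $\sqrt{(1+\rho)/2}$. Let the other coordinates of $f_1$ be $K-1$ unused features, converted to signs. Set all remaining outputs to zero. These encoders belong to $\mathcal F_p$, and by (1),

$$
\mathcal C_P(f)=c_0-\rho/2. \tag{12}
$$

### B. Proof of Theorem 2

The upper bound is Fact 3. For the lower bound, the data have at most $IJN$ bits. So the protocol leaks at most $\min\{B,IJN\}\le INn$.

Choose $\rho=c_1\sqrt{p/n}$ for a small constant $c_1$. By (11), each coordinate of $\hat f_1$ has expected alignment at most $C(c_1+1/N)$. Fact 1, Jensen's inequality and (12) show that the excess cost, averaged over $u,v$, is at least

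$$
\rho/2-C\rho\sqrt{c_1+1/N}\ge\rho/4 .
$$

Some $P_{u,v}$ attains at least this average. ∎

### C. Proof of Theorem 3

Use the planted network with $\rho=1$. Claim 1 is (12). Claim 3 follows from Fact 1 and (11).

For claim 2, each entity satisfies $h_u(x)=h_v(y)$. This is a linear equation over $\mathbb F_2$ in the at most $2p$ coefficients of $(u,v)$. Gaussian elimination finds a solution $(\hat u,\hat v)$. The probability that some solution has population disagreement above $\varepsilon/2$ is at most $2^{2p}e^{-J\varepsilon/2}$. By (1), centered sign-valued encoders with disagreement $e_0$ have cost $2-2\sqrt{1-e_0}\le2e_0$. ∎

### D. Proof of Theorem 4

For (a), Theorem 1 and Lemma 1(b) give

$$
\mathbb E\,r(f,u)\le C\Big(\rho\sqrt{B/(Nm)}+\rho^2+1/m\Big),\qquad m\asymp\min\{N,e^{\omega^2/2}\}.
$$

For (b), Lemma 1(c) gives

$$
\mathbb E\,r(f,u)\le C\Big(\frac{\rho\sqrt B}{qN}+Aq+\rho^2+\frac1{qN}+q^2\Big).
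$$

Take $q=c_1\tau/A$ with $c_1$ small. In both cases, a sufficiently small $c$ makes the terms after the first contribute at most $\tau/2$. Solving for $B$ proves the claims. ∎

## Appendix D: Proofs of Facts

### A. Proof of Fact 1

Put $b_1=\mathbb E_\nu[f_1h_u]$ and $b_2=\mathbb E_\nu[f_2h_v]$. Under (2),

$$
\Sigma:=\operatorname{Cov}\Big(\sum_if_i\Big)=\sum_i\operatorname{Cov}(f_i)+\rho\,(b_1b_2^\top+b_2b_1^\top).
$$

Since $\operatorname{Tr}\Sigma^{1/2}\le(K+\operatorname{Tr}\Sigma)/2$, equation (1) gives $\mathcal C_P(f)\ge c_0-\rho\,b_1^\top b_2$.

We may assume $\mathcal C_P(f)\le c_0$. Then each $f_i$ has $L^2$ norm at most $\sqrt K+\sqrt{2c_0}$. So $\|b_2\|\le C$ and $\|b_1\|^2\le C\sum_kr(f_{1k},u)$. ∎

### B. Proof of Fact 3

The agents upload $n'=\lfloor n/I\rfloor$ entities, with empirical law $\hat P$. They output the same minimizer of $\mathcal C_{\hat P}$ over $\mathcal F_p^I$, up to tolerance $1/n$.

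We use two published results. First, a fixed ReLU architecture of constant depth with $O(p)$ parameters realizes $e^{O(p\log n)}$ sign patterns on $2n'$ points [21]. There are $e^{O(p\log p)}$ relevant architectures. Second, the relative deviation inequality [20] states that a class of sets with at most $\Gamma$ patterns on $2n'$ points satisfies

$$
\sup_E\Big|\sqrt{P(E)}-\sqrt{\hat P(E)}\Big|\le2\sqrt{\log(8n\Gamma)/n'}
$$

with probability at least $1-1/n$.

Apply this to the level sets of the bounded functions $\psi=f_{ik}^2$ and $\psi=(z^\top\sum_if_i-b)^2$, where $\|z\|=1$ and $|b|\le I\sqrt K$. Since $\mathbb E\psi=\int_0^\infty P(\psi>y)\,dy$, the triangle inequality gives, uniformly,

$$
\Big|\sqrt{\mathbb E_P\psi}-\sqrt{\mathbb E_{\hat P}\psi}\Big|\le\epsilon:=C\sqrt{p\log n/n}.
$$

Minimizing over $b$ shows that the two standard deviations of $z^\top\sum_if_i$ differ by at most $\epsilon$. By the min-max principle, so do the square roots of corresponding covariance eigenvalues. Equation (1) now gives $\sup_f|\mathcal C_P(f)-\mathcal C_{\hat P}(f)|\le C\epsilon$. Costs are bounded on the exceptional event, and the claim follows. ∎

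### C. Proof of Fact 4

Start with a random unit vector $\hat u$. Take a fresh batch of $n=\lceil AN/(\rho h_1^2)^2\rceil$ entities, where $A=C_1/\epsilon$. Alice sends an unbiased integer rounding $z_j$ of each $\hat u^\top x_j$, using $O(1)$ expected bits per entity. Bob normalizes $b=\frac1n\sum_jz_jy_j$ to obtain $\hat v$. The two agents then swap roles and repeat.

Let $\alpha=(\hat u^\top u)^2$ and $\alpha'=(\hat v^\top v)^2$. The variable $v^\top b$ has mean $\pm\rho h_1^2\sqrt\alpha$ and variance $O(1/n)$. Given the $z_j$, the component of $b$ orthogonal to $v$ is Gaussian. Its squared norm is at most $CN/n$, except with probability $C/N$. By Chebyshev's inequality,

$$
\alpha'/(1-\alpha')\ge cA\alpha,
$$

except with probability $C/(AN\alpha)+C/N$.

Initially $\alpha\ge c/N$ with probability $0.99$. For large $C_1$, the overlap at least doubles until it reaches $1/2$, and thereafter exceeds $1-\epsilon$. This takes $O(\log N)$ rounds. The failure probabilities sum to $O(1/A+\log N/N)$. ∎
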